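# A SHORT PROOF OF THE DIAGNOSTIC RESOURCE LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why do spare diagnostics make a hidden witness cheaper to find? The main theorem of Anonymous (2026) determines the noisy query cost of reaching one of $2^h$ witnesses with $m$ diagnostic pairs, and of testing $k$ targets with their help. We give a shorter, self-contained proof of the whole theorem, including the additive law for arbitrary tables on which it rests. Every lower bound follows from one elementary inequality about randomly flipping the state. One greedy table attains both budget regimes, and one loop of $k$ rounds turns any search into a valid test. The proof uses no relative entropy, coupling, posterior calculation or minimum distance estimate. It also makes the construction of the table deterministic.

## 1 INTRODUCTION

A mastered witness vouches for all of its prerequisites, but an evaluator has to reach it first. Diagnostics act as a noisy address for the witness. The diagnostic resource law of Anonymous (2026, Theorem 5.1) says how much the best addressing scheme can save. That paper, called *the source* below, singles out this law and its consequence for testing as its distinctive contribution.

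Take $2^h$ witnesses. With exactly $h$ address bits, all the bits must be read reliably, at a cost of order $h\log(h+1)$. With $1\le b\le h$ extra bits, about $b$ misreadings can be tolerated, up to a logarithmic factor, and the cost falls to order $h\log(2+h/(b+1))$. The converse must rule out anything better for every table and every adaptive search.

Our proof has three parts.

- **From flips to lower bounds.** Flipping each node with probability at most $p$ shrinks the probability of a $q$-query event by a factor of at most $e^{O(pq)}$ (Lemma 3.1). All the lower bounds come from choosing what to flip.
- **From searching to testing.** Flipping a random target shows that a cheap test must reach the witness. Conversely, checking one target and running one search per round gives a test of optimal order (Theorem 4.1).
- **From a binomial to the resource law.** Flipping random address bits produces the expression $(1+\varepsilon)^m$. The same expression controls the error of a greedy table, in both budget regimes (Theorem 5.1).

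Theorems 4.1 and 5.1 belong to the source and keep its numbering. The contribution here is the simpler proof. Its tools are classical, notably a likelihood comparison of Feige et al. (1994) and the Bhattacharyya bound, and are proved where they are used. Appendix A gives credits and a step by step comparison. Implied constants depend on the noise level $\eta$ and on nothing else.

## 2 MODEL

### 2.1 The network and its queries

Fix $k,t\ge1$, $m\ge0$ and a table $E:[t]\to\{0,1\}^m$. The node set $V$ consists of targets $S=\{u_1,\dots,u_k\}$, diagnostics $d_{j,0},d_{j,1}$ for $j\in[m]$, and witnesses $c_1,\dots,c_t$. A *state* is the set $x\subseteq V$ of mastered nodes. For $z\in\{0,1\}^m$ and $v\in[t]$, put

$$B_z=S\cup\{d_{j,z_j}:j\in[m]\},\qquad I_v=B_{E(v)}\cup\{c_v\}.$$

A state $x$ is *legal* if $c_v\in x$ implies $I_v\subseteq x$. It is *positive* if $S\subseteq x$, and *null* otherwise. Thus every state without witnesses is legal, and every legal null is without witnesses.

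A query at $w$ returns the bit $\mathbf 1\{w\in x\}$, flipped with known probability $\eta\in(0,1/2)$, independently of everything else. Procedures may be adaptive and randomized. Logarithms are natural unless a base is shown. Write

$$\rho=\frac{\eta}{1-\eta}=e^{-\ell},\qquad a=\log(1/\delta),\qquad 0<\delta\le\tfrac14 .$$

### 2.2 Tests and searches

A test is *$\delta$-correct* if, at every legal state, it stops almost surely and errs with probability at most $\delta$. It should accept positive states and reject null ones. If $\tau$ is its number of queries, the *testing cost* is

$$\mathfrak D_{E,k}(\delta)=\inf_{\delta\text{-correct tests}}\ \max_v\ \mathbb E_{I_v}\tau .$$

**Definition 2.1** (Hitting cost). A *search of horizon $q$* makes at most $q$ queries outside $S$ and, for each $v$, queries $c_v$ with probability at least $3/4$ at $I_v$. The least positive integer horizon of a search is $\mathcal H_\eta(E)$.

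Querying every witness shows that $\mathcal H_\eta(E)\le t$. All targets are mastered at every $I_v$, so a search can replace its target queries by private $\mathrm{Bern}(1-\eta)$ coins. We therefore assume that a search of horizon $q$ makes at most $q$ queries in total, at every state.

## 3 RANDOM FLIPS GIVE THE LOWER BOUNDS

Fix a procedure. A *record* is a finite list of queries and their answers, followed by the next move. That move is either a decision or a query not yet answered. An event is *settled by $q$ answers from $U\subseteq V$* if it is a disjoint union of events "the run begins with record $R$", where each $R$ contains at most $q$ answers, all from nodes of $U$. The number $q$ need not be an integer.

For example, "$c_v$ is among the first $q$ queries" is settled by $q$ answers from $V\setminus\{c_v\}$. To see this, cut the run at its first query to $c_v$, before the answer arrives.

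**Lemma 3.1** (Random flips). *Let the event $A$ be settled by $q$ answers from $U$. Let $x$ be a state, and let $X$ be a random state with $\mathbb P(w\in X\triangle x)\le p$ for each $w\in U$. Then*

$$\mathbb E\,\mathbb P_X(A)\ \ge\ \rho^{pq}\,\mathbb P_x(A).$$

*Proof.* The probability of a record $R$ is the product of a factor for the procedure's moves, which does not depend on the state, and a factor $\eta$ or $1-\eta$ for each answer. Hence $\mathbb P_X(R)\ge\rho^N\mathbb P_x(R)$, where $N$ counts the answers in $R$ from nodes of $X\triangle x$. For each fixed record of $A$ we have $\mathbb EN\le pq$, so $\mathbb E\rho^N\ge\rho^{pq}$ by Jensen's inequality. Sum over the records. □

## 4 TESTING BY SEARCHING

**Theorem 4.1** (Additive law). *For all $k,t\ge1$, $m\ge0$, tables $E$ and $0<\delta\le1/4$,*

$$\mathfrak D_{E,k}(\delta)=\Theta_\eta\big(\min\{ka,\ \mathcal H_\eta(E)+a\}\big).$$

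*A test attaining this order has finite expected length at every legal state.*

The lower bound applies Lemma 3.1 twice at $I_v$. Deleting every mastered node shows that order $a$ queries are needed. Deleting $c_v$ and one random target shows that a test much shorter than $ka$ must often query $c_v$.

The upper bound is a single loop. Round $i$ checks the target $u_i$, runs a search, and checks the witnesses that the search touched. At $I_v$ the expected number of rounds is bounded. At any state, $k$ rounds exhaust the targets, so no separate fallback is needed. Appendix B contains the proof.

## 5 CHOOSING THE TABLE

Let $t=2^h$, and identify the witnesses with addresses in $\mathbb F_2^h$. A table is *balanced* if each column equals one on half of the addresses. The *grouped signature* table keeps the first $m\le h$ address bits. A *systematic code* is a linear table whose first $h$ columns are the address.

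**Theorem 5.1** (Diagnostic resource law). *Let $h,k\ge1$ and $m\ge0$ be integers, let $0<\delta\le1/4$, and put*

$$\Psi(h,m)=\begin{cases}2^{h-m}+m\log(m+1),&m\le h,\\[3pt] h\log\Big(2+\dfrac{h}{m-h+1}\Big),&m>h.\end{cases}$$

*As $E$ ranges over all tables with $2^h$ rows and at most $m$ columns, with no condition of balance or distinctness,*

$$\inf_E\mathcal H_\eta(E)=\Theta_\eta(\Psi(h,m)),\qquad \inf_E\mathfrak D_{E,k}(\delta)=\Theta_\eta\big(\min\{ka,\Psi(h,m)+a\}\big).$$

*Both orders are attained by a balanced table: grouped signatures if $m\le h$, and a systematic code if $m>h$. This table can be computed deterministically in time $t^2\,\mathrm{poly}(h)$. When $k\ge t$, the second order is $\Theta_\eta(\Psi(h,m)+a)$.*

**The converse.** Flip $s$ random coordinates of a row, apply Lemma 3.1, and sum over $s$ and the rows. For any search of horizon $q$ this gives

$$(1+\varepsilon)^m\le 2^{m-h+1}q,\qquad \varepsilon=\rho^{q/m}.$$

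**The matching table.** Write $b=\max\{m-h,0\}$ and choose $0<\varepsilon\le1/2$. Start from $m-b$ address bits and append $b$ parity bits greedily. With $O(\log(1/\varepsilon))$ reads per column, the resulting search misses with probability at most

$$\frac{(1+\varepsilon)^m-1}{2^b}.$$

Both bounds compare $(1+\varepsilon)^m$ with about $2^{b+1}$, which points to $\varepsilon\approx(b+1)/m$ and explains the logarithms in $\Psi$. Appendix C contains the proof, and shows that the extra factor $q$ in the converse costs only a constant.

## 6 WHERE THE ARGUMENT STOPS

Lemma 3.1 charges the worst case log likelihood ratio $\ell$ for each affected answer, rather than its mean $(1-2\eta)\ell$. Nothing is lost in Theorems 4.1 and 5.1, which are order statements at fixed noise. The lemma would not give the sharp leading constant in the source's separate result on supplied ideals (its Theorem 3.1).

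**Scope.** We do not reprove that result, or the source's results on general graphs, failed rules and unknown error rates. None of them is used here.

## AI USE STATEMENT

A language model developed and wrote this note. The proofs have not been checked by a human referee or a proof assistant.

## A RELATED WORK

**The source proof.** The only earlier proof of Theorems 4.1 and 5.1 that we know is in Appendices D, G and H of the source. We keep several of its ideas:

- comparison states without witnesses, one for every signature;
- truncating and repeating a test to obtain a search;
- checking each proposed witness once, with asymmetric thresholds and summable error levels;
- grouped signatures and systematic codes as the designs.

Our inequality (3) is a form of its envelope (17), derived differently. Table 1 lists what changes.

| Step | Source | Here |
|---|---|---|
| Testing lower bound | Stopped relative entropy, data processing, coupling to a positive baseline (D.3, G) | Lemma 3.1, twice |
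| Testing upper bound | Unboundedly many cycles, interleaved query by query with a separately analyzed test (D.2, G) | One loop of $k$ rounds |
| Hitting needs order $h$ | Counting labels in a decision tree (G.1) | Lemma 3.1 |
| Bound for every table | Coupling, auxiliary prior, posterior factorization, union over query times (H.1) | Lemma 3.1 and the binomial theorem |
| Solving that bound | Separate estimates for $m=1$, for $2\le m\le h$, and for $h/(b+1)$ below and above 256 (H.2, H.3) | One chain of inequalities |
| Matching tables | Two analyses, using Hoeffding's inequality, stochastic domination, Hamming ball volumes, minimum distance and resampling (H.2, H.3) | One greedy rule and one union bound |

Table 1: The two proofs, step by step.

**Noisy decision trees.** Comparing the likelihoods of a single leaf and then using convexity is the argument of Feige et al. (1994) for noisy OR. Lemma 3.1 states it for a general random perturbation. Lower bounds of type $n\log n$ for computing Boolean functions appear in that paper, in Evans & Pippenger (1998), and in Gu et al. (2025; 2026). None of those bounds is used here. Lemma B.1 is the sequential test of Wald (1945), which the source also uses. For similar random walk checks, see Ben-David et al. (2020) and Gu et al. (2025).

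**Coding.** Summing Bhattacharyya bounds over codewords and averaging over linear codes are textbook methods (Gallager, 1968). Our greedy rule is the method of conditional expectations (Erdős & Selfridge, 1973). Applebaum et al. (2014) also grow a linear code one coordinate at a time while controlling its weight distribution.

## B PROOF OF THE ADDITIVE LAW

Write $H=\mathcal H_\eta(E)$.

### B.1 A cheap test contains a search

Take a $\delta$-correct test with $T=\max_v\mathbb E_{I_v}\tau<\infty$, and put $q=8T$. Let $A$ be the event that it accepts within $q$ queries. Markov's inequality gives $\mathbb P_{I_v}(A)\ge1-\frac14-\frac18=\frac58$ for every $v$.

Apply Lemma 3.1 with $x=I_v$, the legal null $X=\varnothing$, $U=V$ and $p=1$. It gives $\delta\ge\frac58\rho^q$. Hence $\rho^q\le2\delta\le\sqrt\delta$, that is,

$$a\le2\ell q.$$

Next let $A'_v$ be the event that the test accepts within $q$ queries without querying $c_v$. It is settled by $q$ answers from $V\setminus\{c_v\}$. Take the legal null $X=I_v\setminus\{c_v,u_i\}$, with $i$ uniform in $[k]$. The lemma with $p=1/k$ gives

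$$\delta\ge\rho^{q/k}\,\mathbb P_{I_v}(A'_v).$$

Suppose that $ka>2\ell q$. Then $\rho^{q/k}>\sqrt\delta$, so $\mathbb P_{I_v}(A'_v)\le\sqrt\delta\le\frac12$. At each $I_v$, the first $q$ queries therefore include $c_v$ with probability at least $\frac58-\frac12=\frac18$. Since $(7/8)^{11}<1/4$, eleven independent truncated runs form a search, and $H\le11q$.

Whether or not $ka>2\ell q$, we have $\min\{ka,H\}=O(q)$. Thus

$$\min\{ka,H+a\}\le\min\{ka,H\}+a=O(T).$$

### B.2 A test in $k$ rounds

For $\alpha,\beta\in(0,1/2]$, the routine $\mathrm{Check}(w;\alpha,\beta)$ queries $w$ repeatedly. Let $L_n$ be the number of ones minus the number of zeros among its first $n$ answers. The check *passes* when $L_n$ reaches $K_+=\lceil\ell^{-1}\log(1/\alpha)\rceil$. It *fails* when $L_n$ reaches $-K_-$, where $K_-=\lceil\ell^{-1}\log(1/\beta)\rceil$.

**Lemma B.1** (Checking a node). *At a mastered node, the check fails with probability at most $\beta$ and has mean length $O(\log(1/\alpha))$. At an unmastered node, it passes with probability at most $\alpha$ and has mean length $O(\log(1/\beta))$.*

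*Proof.* At a mastered node, $L_n-(1-2\eta)n$ and $\rho^{L_n}$ are martingales. Let $\sigma$ be the length of the check. Stopping them at $\min\{\sigma,n\}$ gives

$$(1-2\eta)\,\mathbb E\min\{\sigma,n\}\le K_+,\qquad \rho^{-K_-}\,\mathbb P(\text{fail by time }n)\le1.$$

Let $n\to\infty$. The unmastered case is symmetric. □

**Algorithm B.2.** For $i=1,\dots,k$, do the following with fresh queries.

1. Run $\mathrm{Check}(u_i;\delta/2,\delta/k)$. If it fails, stop and reject.
2. If $H\le ka$, run a search of horizon $H$ to its end. Then run $\mathrm{Check}(c;\delta/(2^{i+1}H),1/2)$ once for each distinct witness $c$ that the search queried. If one passes, stop and accept.

Accept if all $k$ rounds end without a decision.

**Correctness.** There are at most $k$ searches and $k(H+1)$ checks, so the expected length is finite at every state. At a positive state, only step 1 can cause an error, with total probability at most $k\cdot\delta/k=\delta$.

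At a legal null no witness is mastered, so step 2 accepts with total probability at most $\sum_iH\cdot\delta/(2^{i+1}H)\le\delta/2$. Acceptance after round $k$ requires a fixed unmastered target to pass its check, which has probability at most $\delta/2$. The test is therefore $\delta$-correct.

**Cost at $I_v$.** Each target check has mean length $O(a)$. If $H>ka$, the total is $O(ka)$, and $ka=\min\{ka,H+a\}$.

Suppose that $H\le ka$ and that round $i$ is reached. Its search costs at most $H$. It checks at most $H$ unmastered witnesses, at mean cost $O(1)$ each, and at most one mastered witness, at mean cost $O(a+i+\log H)$. The search queries $c_v$ with probability at least $3/4$, and the check of $c_v$ passes with probability at least $1/2$. So the next round is reached with conditional probability at most $5/8$, and

$$\mathbb E_{I_v}\tau\le\sum_{i\ge1}(5/8)^{i-1}\,O(H+a+i)=O(H+a).$$

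In this case $H+a\le2\min\{ka,H+a\}$. This proves Theorem 4.1. □

## C PROOF OF THE RESOURCE LAW

### C.1 One expression for both regimes

Put

$$g=\min\{h,m\},\qquad b=m-g,\qquad \lambda=\frac m{b+1},\qquad \Phi=2^{h-g}+m\log(1+\lambda).$$

If $m\ge1$, then $1\le\lambda\le m$. For $m\le h$ we have $\Phi=\Psi(h,m)$. For $h<m\le2h$ we have $2^{h-g}=1$ and

$$2\le1+\lambda\le2+\frac h{b+1}\le2+\lambda\le(1+\lambda)^2 .$$

Hence $\Phi=\Theta(\Psi(h,m))$ whenever $m\le2h$. We prove matching bounds of order $\Phi$ in this range, and treat larger budgets in Section C.4.

### C.2 The converse for every table

A search can ignore added columns, so adding them cannot increase $\mathcal H_\eta$. We may therefore assume that $E$ has exactly $m$ columns. Fix a search of horizon $q\ge1$, and let $A_v$ be the event that it queries $c_v$. This event is settled by $q$ answers from $V\setminus\{c_v\}$. Moreover,

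$$\mathbb P_{I_v}(A_v)\ge\tfrac34,\qquad \sum_v\mathbb P_x(A_v)\le q\quad\text{at every state }x,\tag{1}$$

because one run queries at most $q$ witnesses.

**Deleting everything.** Lemma 3.1 with $x=I_v$, $X=\varnothing$ and $p=1$ gives $\mathbb P_\varnothing(A_v)\ge\frac34\rho^q$. Summing over $v$ and using (1), we get $2^h\le2qe^{\ell q}\le e^{(\ell+1)q}$. So, for every $m$,

$$h=O(q).\tag{2}$$

**Flipping $s$ coordinates.** Put $\varepsilon=\rho^{q/m}$. For $0\le s\le m$, let $Z$ be uniform among the $\binom ms$ words at Hamming distance $s$ from $E(v)$. Outside $c_v$, the states $B_Z$ and $I_v$ differ only at diagnostics, and at each with probability $s/m$. Lemma 3.1 gives

$$\sum_{z:\ \mathrm{dist}(z,E(v))=s}\mathbb P_{B_z}(A_v)\ \ge\ \frac34\binom ms\varepsilon^s .$$

(For $m=0$, read $s/m$ as $0$ and $\varepsilon$ as $1$.) Sum over $s$ and $v$. By (1) at each of the $2^m$ states $B_z$, the left sides total at most $2^mq$. The right sides total $\frac34\,2^h(1+\varepsilon)^m$. Therefore

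$$(1+\varepsilon)^m\le2^{m-h+1}q.\tag{3}$$

**Solving for $q$.** Since the left side of (3) is at least one and $q\ge1$, we have $2^{h-g}\le2q$. This settles $m=0$.

Let $1\le m\le2h$, and put $r=q/m$. Take binary logarithms in (3). Use $\log_2(1+\varepsilon)\ge\varepsilon$ on $[0,1]$, $\log_2q\le2\sqrt q$, and $1\le\lambda\le m$ to obtain

$$e^{-\ell r}=\varepsilon\le\frac{b+1+2\sqrt q}{m}=\frac1\lambda+2\sqrt{\frac rm}\le\frac{1+2\sqrt r}{\sqrt\lambda}\le\frac{2e^r}{\sqrt\lambda}.$$

Thus $1+\lambda\le2\lambda\le8e^{2(\ell+1)r}$, and

$$m\log(1+\lambda)\le m\log8+2(\ell+1)q=O(q),$$

where the last step uses $m\le2h$ and (2). Hence $\Phi=O(q)$.

### C.3 A greedy table

For $m=0$, querying all witnesses costs $2^h=\Phi$. Let $1\le m\le2h$, and now put $\varepsilon=1/(9\lambda)$.

**Construction.** For a binary linear map $G$ on $\mathbb F_2^g$, define

$$W(G)=\sum_{y\ne0}\varepsilon^{|G(y)|},$$

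where $|\cdot|$ is Hamming weight. Start with the identity, for which $W=(1+\varepsilon)^g-1$. Then, $b$ times, append as a new coordinate the linear form that minimizes the new value of $W$.

A uniformly random linear form equals one at a fixed $y\ne0$ with probability $1/2$. On average it multiplies each term of $W$ by $(1+\varepsilon)/2<1$, and the best form does at least as well on the sum. The zero form leaves $W>0$ unchanged, so it is never chosen. Since $(1+\varepsilon)^m\le e^{(b+1)/9}\le(9/8)^{b+1}$, the final map satisfies

$$W(G)\le\big((1+\varepsilon)^g-1\big)\Big(\frac{1+\varepsilon}2\Big)^b\le\frac{(1+\varepsilon)^m-1}{2^b}\le\frac{(9/8)^{b+1}-1}{2^b}\le\frac14.\tag{4}$$

The last step uses $(1+\frac18)^{b+1}-1\le2^{b+1}/8$, which follows from the binomial theorem.

Set $E(v)=G(v_1,\dots,v_g)$. Every column is a nonzero linear form in $v$, so the table is balanced. It is the grouped signature table for $m\le h$ and a systematic code for $m>h$. There are at most $h$ greedy steps, and each compares at most $t$ sums of at most $t$ terms. After scaling by $(9m)^m$, the terms are integers with $\mathrm{poly}(h)$ bits. The construction therefore takes time $t^2\,\mathrm{poly}(h)$.

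**Search.** Let $\theta=2\sqrt{\eta(1-\eta)}<1$, and let $n$ be the least integer with $\theta^n\le\varepsilon$. Then $n=O(\log(1+\lambda))$. Query each $d_{j,1}$ exactly $n$ times. At $I_v$ the answers are independent noisy copies of $E(v)_j$. Choose a $y\in\mathbb F_2^g$ whose codeword $G(y)$ disagrees with the fewest answers, and query all $2^{h-g}$ witnesses whose address begins with $y$. This takes $mn+2^{h-g}=O(\Phi)$ queries.

Consider a wrong codeword at distance $d$ from $E(v)$. It can be chosen only if at least half of the $nd$ answers on the differing coordinates were flipped. There are at most $2^{nd}$ such flip patterns, each of probability at most $(\eta(1-\eta))^{nd/2}$. So that codeword is chosen with probability at most $\theta^{nd}\le\varepsilon^d$.

By linearity, these bounds sum to $W(G)$ over the wrong codewords, whatever $v$ is. By (4), the search queries $c_v$ with probability at least $3/4$ at every $I_v$. Hence $\mathcal H_\eta(E)=O(\Phi)$.

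### C.4 Large budgets and the testing cost

Sections C.1 to C.3 prove the hitting law for $m\le2h$. For $m\ge2h$ we have $h\log2\le\Psi(h,m)\le h\log3$. Then (2) is the required lower bound, and the table with $2h$ columns gives the upper bound.

The constants in Theorem 4.1 do not depend on $E$. Substituting the hitting bounds into it gives the testing law, attained by the same table.

Finally, let $k\ge t$. Since $a>1$, every table has $\mathcal H_\eta(E)+a\le t+a\le2ka$. The minimum in Theorem 4.1 is then within a factor of two of $\mathcal H_\eta(E)+a$, so the optimized testing cost is $\Theta_\eta(\Psi(h,m)+a)$. This proves Theorem 5.1. □
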